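# When Generalized Label Shift Meets a Weighted Minimum: Sufficiency and Necessity from One Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized label shift (GLS) correction transfers a model between domains by reweighting labels and aligning class-conditional representations. Luo and Ren justify it with two bounds: a total variation bound for *sufficiency* and an information-theoretic bound for *necessity*. We show that these are the two sides of one inequality for the minimum of two weighted numbers. Each proof takes a few lines, covers discrete and continuous labels, and needs no convexity argument or information inequality. Both bounds are obtained at full strength. We also correct the weights in an auxiliary identity printed with the necessity bound, and show by example that the correction is unavoidable.

## 1 Introduction

A predictor trained on a source domain $P$ is often deployed on a different target domain $Q$. *Dataset shift* theory asks which corrections make the source risk a reliable estimate of the target risk. Aligning the marginal laws of a representation $Z=g(X)$ can fail when label proportions differ [2]. The GLS approach [3] therefore aligns the laws of $Z$ given the label $Y$, and adjusts the proportions by a weight $w$.

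The main result of Luo and Ren [1, Thms. 2 and 3] is the sufficiency and necessity of this correction. Its first half bounds the risk gap by label shift and conditional shift. Its second half bounds the disagreement between posteriors from below by a conditional mutual information. The usual tools for such statements are different: triangle inequalities for the first, and variational bounds on relative entropy for the second.

We derive both halves from one fact. Write $\wedge$ for minimum and $\vee$ for maximum. For $\alpha,\beta,A,B\ge0$,

$$
\underbrace{(\alpha\wedge\beta)(A\wedge B)}_{\textbf{sufficiency}}
\ \le\ (\alpha A)\wedge(\beta B)\ \le\
\underbrace{(\alpha\vee\beta)(A\wedge B)}_{\textbf{necessity}}.
\tag{1}
$$

This holds because the middle term is nondecreasing in each weight. The paper makes three contributions.

- The left side of Eq. (1) gives the sufficiency bound, with both branches of its minimum at once and half the constant of [1].
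- The right side gives the necessity bound, after one elementary integration.
- The Jensen–Shannon expression for the conditional mutual information in [1, Eq. (5)] is shown to require label-dependent weights.

Sec. 2 fixes notation and reviews the closest arguments. Sec. 3 states and discusses the results, and Sec. 4 concludes. Complete proofs are in the supplementary material at the end.

## 2 Preliminary

**Notations.** All spaces are standard Borel and logarithms are natural. Lowercase letters denote densities. Two laws being compared are given densities with respect to a common measure, for instance their sum. For conditional laws, this measure may depend on the conditioning value, since we never exchange the order of integration. Any versions of the conditional laws may be used. A logarithmic term with coefficient zero is read as zero.

The total variation (TV) distance is

$$
d_{\rm TV}(P,Q)=\tfrac12\int|p-q|=1-\int p\wedge q .
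$$

With $d_{\rm KL}$ the Kullback–Leibler divergence and $\mu=(1-c)P+cQ$, the generalized Jensen–Shannon (JS) divergence [4] is

$$
d_{{\rm JS},c}(P,Q)=(1-c)\,d_{\rm KL}(P\|\mu)+c\,d_{\rm KL}(Q\|\mu),
\qquad d_{\rm JS}=d_{{\rm JS},1/2}.
$$

### 2.1 Dataset Shift Theory

**Upper Bounds.** Tachet des Combes et al. [3] split the classification risk gap into a label term and a conditional term. Luo and Ren [1] give such a bound for every bounded loss. The standard route to it is the TV chain rule, e.g., [5, Lem. D.6].

**Lower Bounds.** Following the impossibility result of Zhao et al. [2], Federici et al. [6, Prop. 1] bound the sum of training and test errors from below by the conditional mutual information between label and domain. Their argument, combined with the chain rule, is the shortest earlier route to the necessity bound that we know. Oda [7] expresses the same information through domain posteriors and through weighted JS divergences.

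The supplement containing the proofs of [1] was not available to us. Our comparisons therefore refer to these two routes.

### 2.2 Overlap and Jensen Gaps

Two classical ideas are borrowed. The first is to extract a common part of two distributions, as in maximal coupling [8]. The second is the Green function, or Peano kernel, representation of a Jensen gap; see, e.g., [9, Sec. 4.2]. The scalar comparison that we draw from it is a two-point case of Dragomir's inequality [10]. We verify everything we need directly. Our contribution is the reduction of both GLS bounds to Eq. (1).

## 3 Theoretical Results

**Motivation.** Each bound compares two conditional laws that carry unequal weights. For sufficiency the weights are the label densities, and we lower both to their minimum. For necessity they come from the representation densities, and we raise both to their maximum.

**Definition 1** ([1]). A *learning model* $(g,h,w)$ consists of a transformation $Z=g(X)$, a hypothesis $h:\mathcal Z\to\mathcal Y$, and a weight $w\ge0$ for which $wp_Y$ is a probability density.

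(a) The weighted source $P^w$ has $p^w_Y=wp_Y$ and $P^w_{Z|Y}=P_{Z|Y}$.

(b) The model is a *GLS correction model* if $P_{Z|Y}=Q_{Z|Y}$ and $w=w^*=q_Y/p_Y$, so that $P^w_Y=Q_Y$.

For a loss $\ell\ge0$, write $\varepsilon_Q=\mathbb E_Q[\ell(h(Z),Y)]$, and define $\varepsilon_{P^w}$ likewise.

### 3.1 Sufficiency of GLS Correction

**Theorem 1 (Sufficiency).** *Suppose $0\le\ell\le M$. For a learning model $(g,h,w)$, put*

$$
\tau(y)=d_{\rm TV}(P^w_{Z|Y=y},Q_{Z|Y=y}),\qquad
\delta=d_{\rm TV}(P^w_Y,Q_Y)+\int(p^w_Y\wedge q_Y)\,\tau\,dy .
$$

*Then*

$$
|\varepsilon_{P^w}-\varepsilon_Q|\le M\delta\le
M\Big[\underbrace{d_{\rm TV}(P^w_Y,Q_Y)}_{\textbf{label shift}}
+\underbrace{\min\{\mathbb E_{P^w_Y}\tau,\ \mathbb E_{Q_Y}\tau\}}_{\textbf{conditional shift}}\Big].
\tag{2}
$$

*A GLS correction model satisfies $P^{w^*}_{ZY}=Q_{ZY}$ and $\varepsilon_{P^{w^*}}=\varepsilon_Q$.*

Thm. 1 contains [1, Thm. 2], which is the outer inequality with $2M$ in place of $M$. The two domains share a common part of mass $1-\delta$, and only the remaining mass can separate their risks.

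**Comparison with Existing Proofs.** The standard route bounds the risk gap by the joint TV distance, inserts a hybrid distribution, and applies the triangle inequality. It then exchanges the domains to obtain the minimum. The common part is symmetric in the two domains and bounds the risk gap directly.

### 3.2 Necessity of GLS Correction

Let $D\in\{s,t\}$ indicate the domain, with $\Pr(D=t)=a\in(0,1)$. Draw $(Z,Y)$ from $P^w$ if $D=s$ and from $Q$ if $D=t$. Denote the joint law by $R$ and its expectation by $\mathbb E$. Bayes' rule puts the definitions of conditional mutual information and JS divergence in the form

$$
I^w(Z;D|Y)=\mathbb E\log\frac{r(D|Z,Y)}{r(D|Y)},\qquad
d_{{\rm JS},a}(P^w_V,Q_V)=\mathbb E\log\frac{r(D|V)}{r(D)},
\tag{3}
$$

for $V\in\{Y,Z\}$. Each $-\log r(D|\cdot)$ is nonnegative, and its mean is an average of binary entropies. Hence all these logarithms are integrable.

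**Theorem 2 (Necessity).** *Let $b=a\wedge(1-a)$ and $\gamma=p^w_Z\vee q_Z$, and denote the disagreement between posteriors by*

$$
\Delta=\int\gamma(z)\,d_{\rm JS}(P^w_{Y|Z=z},Q_{Y|Z=z})\,dz .
$$

*Every learning model satisfies*

$$
I^w(Z;D|Y)+d_{{\rm JS},a}(P^w_Y,Q_Y)-d_{{\rm JS},a}(P^w_Z,Q_Z)\ \le\ 2(1-b)\,\Delta .
\tag{4}
$$

*In particular, if $d_{{\rm JS},a}(P^w_Y,Q_Y)\ge d_{{\rm JS},a}(P^w_Z,Q_Z)$, then*

$$
\Delta\ \ge\ \frac{1}{2(1-b)}\,I^w(Z;D|Y).
\tag{5}
$$

Eq. (5) is the bound of [1, Thm. 3], with the same hypothesis and constant. Under that hypothesis, the posteriors can agree only if $Z$ carries no information about the domain once the label is known.

**Comparison with Existing Proofs.** Both our proof and the route through [6] first recognize the left side of Eq. (4) as $I^w(Y;D|Z)$. That route then introduces an auxiliary predictor and splits its error into this information and a further KL divergence. It invokes Gibbs' inequality to discard that divergence, and again to enlarge the weights of the source and target errors. Finally, it takes the predictor to be the midpoint of the two posteriors. Here these steps become one pointwise comparison: both sides of Eq. (4) are integrals of the same weighted minimum, and the right side has the larger weights.

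### 3.3 The Jensen–Shannon Form of the Lower Bound

Alongside the bound, [1, Eq. (5)] rewrites $I^w(Z;D|Y)$ as an average of JS divergences with the fixed weight $a$. Conditioning on a label generally changes the domain probabilities, so this expression needs a correction. The proofs of Thms. 1 and 2 do not depend on it.

**Proposition 1.** *Let $a(y)=r(D=t\,|\,Y=y)$.*

*(a) For every learning model,*

$$
I^w(Z;D|Y)=\mathbb E_{R_Y}\mathbb E_{R_{D|Y}}\big[d_{\rm KL}(R_{Z|YD}\|R_{Z|Y})\big]
=\mathbb E_{R_Y}\big[d_{{\rm JS},a(Y)}(P^w_{Z|Y},Q_{Z|Y})\big].
\tag{6}
$$

*If $P^w_Y=Q_Y$, as when $w=w^*$, one may replace $R_{D|Y}$ by $R_D$ and $a(Y)$ by $a$. This gives the expressions printed in [1].*

*(b) In general, neither printed expression equals $I^w(Z;D|Y)$. Substituting either of them into Eq. (5) makes that bound false, even with a smaller positive constant.*

Thus the necessity theorem must be read with the actual conditional mutual information, as in Thm. 2.

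## 4 Conclusions

The sufficiency and necessity of GLS correction both follow from the monotonicity of a weighted minimum. Lowering the weights exposes a common part of the two domains. Raising them turns conditional information into posterior disagreement. A natural next question is whether this comparison is useful when the weights are estimated from finite samples.

## Supplementary Material

### A. Proof of Theorem 1

Consider the measure

$$
dS=(p^w_Y\wedge q_Y)\,(p^w_{Z|Y}\wedge q_{Z|Y})\,dz\,dy .
$$

By the left side of Eq. (1), $S\le P^w_{ZY}$ and $S\le Q_{ZY}$. Its mass is

$$
\int(p^w_Y\wedge q_Y)(1-\tau)\,dy=1-\delta .
$$

So each joint law is $S$ plus a nonnegative measure of mass $\delta$. Both risks therefore lie in $[L,L+M\delta]$, where $L=\int\ell(h(z),y)\,dS$. This proves the first inequality in Eq. (2). The second holds because $p^w_Y\wedge q_Y$ is at most each label density.

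For a GLS correction model, $\delta=0$, so both joint laws equal $S$. ∎

### B. Proof of Theorem 2

For $\alpha,\beta,u,v\ge0$ with $\alpha+\beta>0$, put $m=(\alpha u+\beta v)/(\alpha+\beta)$. Then

$$
T_{\alpha,\beta}(u,v):=\alpha u\log\frac um+\beta v\log\frac vm
=\int_{u\wedge v}^{u\vee v}\frac{(\alpha|\xi-u|)\wedge(\beta|\xi-v|)}{\xi}\,d\xi .
\tag{7}
$$

To check this, assume $u\le v$ by symmetry. The two branches of the minimum meet at $\xi=m$, so the integral is

$$
\int_u^m\alpha\Big(1-\frac u\xi\Big)d\xi+\int_m^v\beta\Big(\frac v\xi-1\Big)d\xi .
$$

The linear terms cancel because $\alpha(m-u)=\beta(v-m)$, leaving the two logarithms.

Now take

$$
\alpha=(1-a)p^w_Z(z),\quad \beta=a\,q_Z(z),\quad u=p^w_{Y|Z}(y|z),\quad v=q_{Y|Z}(y|z),
$$

omitting the points with $\gamma(z)=0$, which contribute to neither side. The densities of $R$ on $\{D=s\}$ and $\{D=t\}$ are $\alpha u$ and $\beta v$. On these events, $r(D|z,y)/r(D|z)$ equals $u/m$ and $v/m$, respectively. By Eq. (3), the left side of Eq. (4) is therefore

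$$
\begin{aligned}
\mathbb E\log\frac{r(D|Z,Y)}{r(D|Z)}
&=\iint T_{\alpha,\beta}(u,v)\,dy\,dz\\
&\le(1-b)\int\gamma(z)\int T_{1,1}(u,v)\,dy\,dz
\;=\;2(1-b)\,\Delta .
\end{aligned}
$$

The inequality is the right side of Eq. (1) applied inside Eq. (7), with $\alpha\vee\beta\le(1-b)\gamma$. The last equality is the definition of $d_{\rm JS}$. This proves Eq. (4), and Eq. (5) follows. ∎

### C. Proof of Proposition 1

**(a)** By Bayes' rule, $r(D|Z,Y)/r(D|Y)$ is the density of $R_{Z|YD}$ with respect to $R_{Z|Y}$. This gives the first equality in Eq. (6). The second follows from

$$
R_{Z|Y=y}=(1-a(y))P^w_{Z|Y=y}+a(y)Q_{Z|Y=y}.
$$

If $P^w_Y=Q_Y$, then $D$ and $Y$ are independent, which justifies the two replacements.

**(b)** Take $a=\frac12$, $w\equiv1$ and $g$ the identity. For small $\eta>0$, let

$$
P=\begin{pmatrix}1-\eta-2\eta^2&0&\eta\\ \eta^2&\eta^2&0\end{pmatrix},\qquad
Q=\begin{pmatrix}\eta^2&\eta^2&0\\ 0&1-\eta-2\eta^2&\eta\end{pmatrix},
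$$

with rows $y=0,1$ and columns $z=0,1,2$.

*The hypothesis holds.* With $H$ the binary entropy,

$$
d_{\rm JS}(P_Y,Q_Y)=\log2-H(2\eta^2)=\log 2-o(\eta).
$$

In Eq. (3) for $V=Z$, the logarithm is at most $\log2$, and it vanishes on the event $Z=2$, which has probability $\eta$. Hence, for small $\eta$,

$$
d_{\rm JS}(P_Z,Q_Z)\le(1-\eta)\log2<d_{\rm JS}(P_Y,Q_Y).
$$

*The disagreement vanishes.* Let $\eta\to0$. For $z\in\{0,1\}$, both posteriors converge to the point mass at $y=z$. The point $z=2$ contributes $\eta\log2$ to $\Delta$. Thus $\Delta\to0$, and Thm. 2 gives $I^w(Z;D|Y)\to0$.

*The printed expressions do not vanish.* The law $R_Y$ is uniform. Moreover, $P_{Z|Y=1}=(\frac12,\frac12,0)$ and $Q_{Z|Y=1}\to(0,1,0)$, and the case $y=0$ is symmetric. Therefore

$$
\mathbb E_{R_Y}\big[d_{\rm JS}(P_{Z|Y},Q_{Z|Y})\big]\to\tfrac34\log\tfrac43>0 .
$$

The expression $\mathbb E_{R_Y}\mathbb E_{R_D}[d_{\rm KL}(R_{Z|YD}\|R_{Z|Y})]$ is at least $\frac14 d_{\rm KL}(P_{Z|Y=1}\|R_{Z|Y=1})$. This tends to infinity because $R(Z=0\,|\,Y=1)=\eta^2$. ∎
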